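# Period two and precession in regularized constraint aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regularized constraint aggregation method is a proximal point method in which many linear constraints are replaced by one inequality weighted by the current residual. Its known analysis sends the proximal parameter to zero. We ask what happens when the parameter is held fixed. For linear equations over a compact convex set, the method turns out to be alternating minimization of a symmetric function of two consecutive iterates. Consequently $\sum|x^{k+1}-x^{k-1}|^2<\infty$ for every convex objective and all nonincreasing parameters. We deduce the exact worst-case residual of the last iterate for consistent systems of equations, and an $O(k^{-1/2})$ last-iterate bound for problems with a Lagrange multiplier when the parameters are of order $k^{-1/2}$. For linear programs with a small fixed parameter, two consecutive aggregates recover the dual solution set in the limit. The even and odd iterates nevertheless need not converge. We construct linear programs on which they circle forever, and show that the exponent 2 above cannot be lowered. For inequalities without slack variables, both the period-two property and the last-iterate bound fail.

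**Key words:** constraint aggregation, proximal point method, alternating minimization, two-cycles, last iterate.

## 1 Introduction

Consider the problem

$$\min_{x\in X} f(x) \tag{1}$$

subject to

$$r(x):=Ax-b=0, \tag{2}$$

where $f:\mathbf R^n\to\mathbf R$ is convex, $A\neq0$, and $X$ is a compact convex set of diameter $d$. Inequalities reduce to this form by bounded slack variables.

Constraint aggregation, introduced in [1], replaces the constraints by a single linear combination of them. Davidson [2] combined it with a proximal step and called the result the *regularized constraint aggregation method (RCAM)*. He proved that its trajectory approaches the solution set if the proximal parameters satisfy $\tau_k\to0$ and $\sum\tau_k=\infty$. Under error bounds he also obtained rates.

The ordinary proximal point method does not need $\tau_k\to0$. RCAM in general does, since its aggregate constraint disappears at a feasible point. What, then, does RCAM do with a constant parameter? The same question arises for the feasibility version of the method on an inconsistent system. The answer comes from a symmetry: for equations, $x'$ satisfies the aggregate built at $x$ exactly when $x$ satisfies the aggregate built at $x'$.

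The closest earlier results concern $f\equiv0$ and $X=\mathbf R^n$. There RCAM is steepest descent with exact line search for a dual quadratic. Its normalized even and odd residuals converge by the theorem of Akaike [3]; see also Forsythe [4]. Faber, Liesen and Tichý [5] use a monotone quantity to show that two-step differences vanish in related linear iterations. The same special case is the gradient method with twice the Polyak step, whose zigzag and best-iterate rate are studied in [6]. A symmetric function of consecutive iterates, the edge coupling, also appears in work on oscillating gradient descent [7]. We know of no earlier period-two theorem or error-bound-free last-iterate rate for RCAM with general $f$ and $X$.

Section 2 proves the period-two property. Section 3 treats $f\equiv0$ and sharpens the consistency test of [2]. Section 4 gives the last-iterate estimate and the recovery of dual solutions. Section 5 shows that Akaike's conclusion does not extend to RCAM, even for linear programs. Section 6 deals with inequalities.

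## 2 Regularized constraint aggregation for equations

### 2.1 Definition of the algorithm

Let $x^0\in X$ and $\tau_k>0$. Put $r^k=r(x^k)$ and $H_k=\{x:\langle r^k,r(x)\rangle\le0\}$. RCAM sets

$$x^{k+1}=\arg\min_{x\in X\cap H_k}\,[\tau_kf(x)+|x-x^k|^2/2]. \tag{3}$$

This is the method of [2] applied to the inequalities $Ax\le b$, $-Ax\le -b$. Write $s_k=|x^{k+1}-x^k|$. Strong convexity gives

$$2\tau_kf(x^{k+1})+s_k^2+|z-x^{k+1}|^2\le2\tau_kf(z)+|z-x^k|^2,\qquad z\in X\cap H_k. \tag{4}$$

Since $\langle r^k,r^{k+1}\rangle\le0$,

$$|r^k+r^{k+1}|^2\le|r^k|^2+|r^{k+1}|^2\le|r^{k+1}-r^k|^2\le|A|^2s_k^2. \tag{5}$$

If the problem is feasible, let $f_*$ be its value, $\mathcal X^*$ its solution set, and

$$F_k=f(x^k)-f_*,\qquad S_k=F_k+F_{k+1}.$$

Taking $z=x^*\in\mathcal X^*$ in (4) gives

$$D_k:=s_k^2+2\tau_kF_{k+1}\le|x^k-x^*|^2-|x^{k+1}-x^*|^2. \tag{6}$$

Inequalities (5) and (6) are essentially in [2].

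The dual function is $\theta(y)=\min_{x\in X}[f(x)+\langle y,r(x)\rangle]$. By the minimax theorem, $\sup\theta=f_*$. Its maximizers, the Lagrange multipliers, form a set $Y^*$. If $y^*\in Y^*$ and $\Lambda=|A||y^*|$, then (5) implies

$$\min(F_k,\,F_{k+1},\,S_k)\ge-\Lambda s_k. \tag{7}$$

### 2.2 The period-two property

For $k\ge1$, the condition $x^k\in H_{k-1}$ is the same as $x^{k-1}\in H_k$. Thus the previous iterate is always admissible in (3). For constant $\tau$, RCAM is exactly alternating minimization of

$$\tau f(x)+\tau f(x')+|x-x'|^2/2\quad\text{over }x,x'\in X\text{ with }\langle r(x),r(x')\rangle\le0. \tag{8}$$

**Theorem 1.** *Let $\tau_k$ be nonincreasing and $X\cap H_0\ne\emptyset$.*

*(a) Every subproblem is solvable, even if (2) has no solution in $X$. The numbers*
$$E_k=s_k^2+2\tau_k\big(f(x^k)+f(x^{k+1})-2\min_Xf\big)$$
*are nonincreasing, and*

$$\sum_{k\ge1}|x^{k+1}-x^{k-1}|^2\le E_0. \tag{9}$$

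*In particular, every periodic trajectory has period one or two.*

*(b) If the problem is feasible, $\tau_k\equiv\tau$, and $Y^*$ consists of a single nonzero vector, then $\liminf s_k>0$.*

**Proof.** Solvability follows by induction from $x^{k-1}\in X\cap H_k$. Substituting $z=x^{k-1}$ in (4) gives

$$s_k^2+2\tau_kf(x^{k+1})+|x^{k+1}-x^{k-1}|^2\le s_{k-1}^2+2\tau_kf(x^{k-1}). \tag{10}$$

Add $2\tau_k(f(x^k)-2\min_Xf)$ to both sides and use $\tau_k\le\tau_{k-1}$. We obtain $E_k+|x^{k+1}-x^{k-1}|^2\le E_{k-1}$. As $E_k\ge0$, part (a) follows.

For (b), suppose $\liminf s_k=0$. The sequence $G_k=s_k^2+2\tau S_k$ is nonincreasing by (10), and its limit is nonnegative by (7). Hence $s_{k-1}^2\le s_{k-1}^2+G_k=D_{k-1}+D_k$. Summing and using (6), we get $s_k\to0$.

Next, $0$ is interior to $r(X)$. Otherwise some $y\ne0$ has $\langle y,r(x)\rangle\ge0$ on $X$, and $y^*+y$ is a second multiplier. So Slater's condition holds in (3) whenever $r^k\neq0$, and every subproblem has a multiplier $\lambda_k\ge0$. Its optimality conditions give

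$$\tau f(x)+\lambda_k\langle r^k,r(x)\rangle\ge\tau f(x^{k+1})+\langle x^k-x^{k+1},x-x^{k+1}\rangle,\qquad x\in X.$$

Therefore $\theta(\lambda_kr^k/\tau)\ge f_*-(\Lambda+d/\tau)s_k$, and the right side tends to $f_*$. The finite concave function $\theta$ has a unique maximizer, so $\lambda_kr^k/\tau\to y^*\ne0$. This contradicts $\langle r^k,r^{k+1}\rangle\le0$. ∎

## 3 System of equations

Here $f\equiv0$, so $x^{k+1}$ is the projection of $x^k$ onto $X\cap H_k$. By (10), the steps $s_k$ are nonincreasing.

**Theorem 2.** *Let $f\equiv0$, $X\cap H_0\neq\emptyset$ and $k\ge1$.*

*(a) Every $z\in X\cap H_{k-1}\cap H_k$ satisfies*

$$s_{k-1}^2s_k^2\le|x^k-z|^2\,(s_{k-1}^2-s_k^2). \tag{11}$$

*(b) If (2) has a solution in $X$ within distance $R$ of $x^0$, then*

$$|r^k|\le|A|R\left(\frac{k^k}{(k+1)^{k+1}}\right)^{1/2}\le\frac{|A|R}{\sqrt{ek}}. \tag{12}$$

*For no $k$ can the constant in the first inequality be reduced.*

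*(c) If $\delta=\min_X|r|>0$, then for all but at most $d^2|A|^2/(2\delta^2)$ indices $k$ one has $s_k^{-2}-s_{k-1}^{-2}<d^{-2}$. For each such $k$, the set $X\cap H_{k-1}\cap H_k$ is empty.*

**Proof.** (a) Assume $s_k>0$, the other case being trivial. Let $g_j=x^j-x^{j+1}$. The projection inequality at step $j$ is $\langle g_j,x^{j+1}-x\rangle\ge0$ for $x\in X\cap H_j$. Applying it with $(j,x)=(k,x^{k-1})$, $(k,z)$ and $(k-1,z)$ gives

$$\langle g_k,g_{k-1}\rangle\le-s_k^2,\qquad\langle g_k,x^k-z\rangle\ge s_k^2,\qquad\langle g_{k-1},x^k-z\rangle\ge0.$$

Put $\kappa=s_k^2/s_{k-1}^2$ and $g=g_k+\kappa g_{k-1}$. Then $|g|^2\le s_k^2(1-\kappa)$ and $\langle g,x^k-z\rangle\ge s_k^2$. The Cauchy–Schwarz inequality yields (11).

(b) Again assume $s_k>0$. Let $z$ be the solution and $W_j=R^2-\sum_{i<j}s_i^2$. By (6), $W_j\ge|x^j-z|^2\ge s_j^2$. Replacing $|x^j-z|^2$ by $W_j$ in (11) gives $s_j^2W_{j-1}\le s_{j-1}^2W_j$. So the ratios $t_j=s_j^2/W_j\in(0,1]$, $j\le k$, are nonincreasing. Hence

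$$s_k^2=R^2t_k\prod_{j<k}(1-t_j)\le R^2t_k(1-t_k)^k\le R^2\frac{k^k}{(k+1)^{k+1}},$$

and (5) gives (12).

For sharpness, let $X$ be the disc of radius $R$ about $0\in\mathbf R^2$, and let $b=0$. Let the two rows of $A$ have lengths $1$ and $\varepsilon$, and let their null lines meet at an angle $\varphi$ with $\sin^2\varphi=1/(k+1)$. Started on one of the lines, RCAM projects onto them alternately. Take $|x^0|=R$ and choose the starting line so that $x^k$ lies on the second line. Then $|r^k|=R\cos^k\varphi\,\sin\varphi$, while $|A|\to1$ as $\varepsilon\to0$.

(c) The sequence $s_k^{-2}$ is nondecreasing, and by (5) it is at most $|A|^2/(2\delta^2)$. This bounds the number of increments of size at least $d^{-2}$. Any smaller increment is incompatible with (11). ∎

**Remark.** The test in [2] declares inconsistency when $\sum s_k^2$ exceeds $d^2$ or a subproblem is infeasible. For equations, the second event can occur only at the first step. Part (c) uses just two step lengths and exhibits two aggregates that are already inconsistent. The constant in (12), with a similar planar example, is known for the proximal point method for monotone operators [8].

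## 4 Convergence rate estimates: general case

### 4.1 The last iterate

**Theorem 3.** *Let the problem be feasible, $y^*\in Y^*$, $\Lambda=|A||y^*|$, and let $\tau_k$ be nonincreasing. For $0\le j<N$ put*
$$V=2\big(d^2/(N-j)+\Lambda^2\tau_j^2\big)^{1/2}.$$
*Then*

$$s_N\le V,\qquad|r^{N+1}|\le|A|V,\qquad-\Lambda V\le F_{N+1}\le\frac{V^2}{2\tau_N}+\Lambda V.$$

*In particular, if $\tau_k=c/\sqrt{k+1}$ with $c>0$, then $|r^N|$ and $|f(x^N)-f_*|$ are $O(N^{-1/2})$.*

**Proof.** For $t\ge0$ define

$$Q_k(t)=s_k^2+2tS_k+\Lambda^2t^2,\qquad v_k(t)=\Lambda t+\sqrt{Q_k(t)}.$$

By (7), $Q_k(t)\ge(s_k-\Lambda t)^2$, so $v_k(t)\ge s_k$.

The function $v_k$ is nondecreasing. This is clear if $S_k\ge0$. If $S_k<0$, then $S_k^2\le\Lambda^2s_k^2$, so $(S_k+\Lambda^2t)^2\le\Lambda^2Q_k(t)$. Thus $v_k'(t)\ge0$ wherever $Q_k(t)>0$.

Inequality (10) implies $Q_k(\tau_k)\le Q_{k-1}(\tau_k)$. Consequently

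$$v_k(\tau_k)\le v_{k-1}(\tau_k)\le v_{k-1}(\tau_{k-1}).$$

Put $\eta=\tau_{k-1}-\tau_k$. Using $F_k\ge-\Lambda s_{k-1}$, we find

$$s_k^2+2\tau_kS_k=D_k+D_{k-1}-s_{k-1}^2-2\eta F_k\le D_k+D_{k-1}+\Lambda^2\eta^2.$$

Since $\eta^2+\tau_k^2\le\tau_{k-1}^2$, it follows that

$$v_k(\tau_k)^2\le2(D_k+D_{k-1})+4\Lambda^2\tau_{k-1}^2.$$

Sum over $k=j+1,\dots,N$ and use (6) and monotonicity. This gives $v_N(\tau_N)\le V$, whence $s_N\le V$ and $2\tau_NS_N\le V^2$. The stated bounds follow from (5), (7) and $F_{N+1}=S_N-F_N$. For the last assertion take $j=\lfloor N/2\rfloor$. ∎

### 4.2 Convergence to the dual solution set

For a linear program, the oscillation with a small fixed parameter contains exact dual information. This parallels the exactness of small perturbations of linear programs [9]. Below, $\rho$ denotes Euclidean distance to a set.

**Theorem 4.** *Let $f(x)=\langle c,x\rangle$, let $X$ be a polytope, and let the problem be feasible. There is $\bar\tau>0$ such that, for every constant $\tau\in(0,\bar\tau]$, every $x^0\in X$ and every choice of multipliers $\lambda_k$ in (3), the vectors*

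$$y^k=\frac{\lambda_{k-1}r^{k-1}+\lambda_kr^k}{2\tau}$$

*satisfy $\sum_k\rho^2(y^k,Y^*)<\infty$.*

**Proof.** Describe $X$ by finitely many inequalities. Consider a subfamily of them that is not simultaneously active at any point of $\mathcal X^*$. The largest distance to its hyperplanes has a positive minimum over $\mathcal X^*$. There are finitely many subfamilies, so some $\eta>0$ has the following property. If $x,x'\in X$ lie within $\eta$ of one point of $\mathcal X^*$, then all inequalities active at $x$ or at $x'$ are active at a common $z\in\mathcal X^*$.

Linear programming duality gives $Y^*\ne\emptyset$. By Theorem 3, the upper limits of $s_k$, $|r^k|$ and $|F_k|$ are $O(\tau)$, uniformly in $x^0$. By compactness, for small $\tau$ the property above applies to $x^k,x^{k+1}$ for all large $k$. Let $z$ be the resulting point.

The vector $x^j-x^{j+1}-\tau c-\lambda_jA^Tr^j$ is normal to $X$ at $x^{j+1}$. For $j=k-1$ and $j=k$ it is therefore normal to $X$ at $z$. Adding the two vectors, we obtain for all $x\in X$

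$$2\tau\langle c+A^Ty^k,x-z\rangle\ge\langle x^{k-1}-x^{k+1},x-z\rangle.$$

Hence $f_*-\theta(y^k)\le d\,|x^{k+1}-x^{k-1}|/(2\tau)$. The function $\theta$ is a minimum of finitely many affine functions. Hoffman's error bound [10] thus gives $\rho(y,Y^*)\le\text{const}\,(f_*-\theta(y))$ for all $y$. Now apply (9). ∎

## 5 Precession of the trajectory

Theorem 1 suggests that the even and odd iterates converge. Alternating proximal minimization does converge for semialgebraic data with smooth coupling and bounded iterates [11], and the counterexample of [12] for smooth convex functions is built by interpolating infinitely many level sets. In (8), however, the two blocks are coupled by a constraint. The resulting motion resembles a horizontal gradient flow, which can accumulate on a closed curve even for polynomial data [13]. That analogy suggested the following result.

**Theorem 5.** *For every odd $p\ge3$ there is a feasible problem (1)-(2), with $f$ linear, $X$ a polytope in $\mathbf R^{4p+2}$, and $2p+2$ equations, that has the following property. For each constant $\tau\in(0,1]$ there is a starting point for which the limit points of $\{x^{2k}\}$ fill a circle, those of $\{x^{2k+1}\}$ fill another circle, and*

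$$\sum_k|x^{k+1}-x^{k-1}|^{\,2-1/(p-1)}=\infty.$$

Since $p$ is arbitrary, the exponent in (9) is optimal. The proof occupies the rest of this section.

### 5.1 Definition of the program

Let $\varepsilon>0$ be small. For real $\mu$, let $M(\mu)=C+\mu B$ be the complex $p\times p$ matrix with entries

$$M_{11}=\mu,\qquad M_{pp}=i\varepsilon,\qquad M_{j,j+1}=\varepsilon(\mu-\tfrac12),\qquad M_{j+1,j}=\varepsilon(\mu-2),$$

and zeros elsewhere. Thus $B$ is real symmetric and $C=O(\varepsilon)$.

The variables are $x=(z,w)$, where $z=(\xi,u)$ and $w=(\eta,v)$ lie in $\mathbf C^p\times\mathbf R$, viewed as a real space. We use the norm

$$\|x\|^2=|\xi|^2+|\eta|^2+2\operatorname{Re}(\xi^*C\eta)+(u^2+v^2)/\varepsilon,$$

which is the standard Euclidean norm after a linear change of coordinates. Let $|\cdot|_\infty$ be the largest absolute value of the real and imaginary parts of the components. With a large $K$, put

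$$X=\{|\xi|_\infty\le2u,\ \ |\eta|_\infty\le2v,\ \ u\le2,\ \ v\le2\},\qquad f(x)=-(u+v)/\varepsilon,$$

$$r(x)=\big(B\xi-\eta,\ \ K(u-v),\ \ \sqrt{K^2+1}\,(u+v)\big).$$

The origin is feasible. The bounds $u,v\le2$ will be inactive, and the remaining data are homogeneous. So a trajectory for $\tau=1$, multiplied by $\tau\in(0,1]$, is a trajectory for $\tau$. We take $\tau=1$.

For the pair of points $(z,0)$ and $(0,w)$, the objective in (8), up to a constant, and the constraint function are

$$\Psi(z,w)=\frac{|\xi|^2+|\eta|^2}2-\operatorname{Re}(\xi^*C\eta)+\frac{(u-1)^2+(v-1)^2}{2\varepsilon},\qquad q(z,w)=uv-\operatorname{Re}(\xi^*B\eta).$$

Minimizing $\Psi$ subject to $q=0$, over $w$ and over $z$ respectively, leads to

$$\eta=M(\lambda)^*\xi,\qquad v=1-\varepsilon\lambda u,\qquad q(z,w)=0, \tag{13}$$

$$\xi=M(\nu)\eta,\qquad u=1-\varepsilon\nu v,\qquad q(z,w)=0. \tag{14}$$

Given $z$, (13) is a linear system for $(w,\lambda)$. It is nonsingular when $|B\xi|^2+\varepsilon u^2>0$, and we write its solution as $w=Pz$. Similarly, given $w$, (14) determines $(z,\nu)$. Let $Tz$ be the point obtained from (14) with $w=Pz$. The maps $P$ and $T$ are real analytic and commute with the rotations $R_\varphi(\xi,u)=(e^{i\varphi}\xi,u)$.

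We have $M(\frac12)^*e_1=\frac12e_1$ and $M(2)e_1=2e_1$. So $T$ has a fixed point $z_*=(ae_1,u_*)$, with $Pz_*=(\frac a2e_1,v_*)$ and $(\lambda,\nu)=(\frac12,2)$. Here

$$v_*=1-\varepsilon u_*/2,\qquad u_*=1-2\varepsilon v_*,\qquad a=\sqrt{2u_*v_*}.$$

We claim that, for $z$ near the circle $\{R_\varphi z_*\}$, RCAM performs the steps

$$(z,0)\mapsto(0,Pz)\mapsto(Tz,0).$$

For small $\varepsilon$ these points lie in $X$. Consider the Lagrangian of the first subproblem, as a function of $x'=(\xi',u',\eta',v')$, with multiplier $\lambda\approx\frac12$. At $(0,Pz)$ its derivatives in $\eta'$ and $v'$ vanish by (13). Its derivative in $\xi'$ is $-\xi+C\eta+\lambda B^2\xi$, which does not depend on $K$. Its derivative in $u'$ is $\lambda(2K^2+1)u-(1+u)/\varepsilon$.

On $X$ we have $|\xi'|_\infty\le2u'$. Hence, for $K$ large, the directional derivative towards every point of $X$ is nonnegative. The aggregate constraint is active and $\lambda>0$, so $(0,Pz)$ solves the subproblem. The second step is checked in the same way, with $\nu\approx2$ and with the derivative $\nu(2K^2+1)v-(1+v)/\varepsilon$ in $v'$. This proves the claim. It remains to study $T$, which does not depend on $K$.

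### 5.2 Reduction to a curve

Let $h(z)=\Psi(z,Pz)-\Psi(z_*,Pz_*)$. This function is invariant under rotations. Each half-step minimizes a quadratic over a hyperplane that contains the previous point of the same block. Therefore

$$h(z)-h(Tz)=\tfrac12\|(Tz-z,0)\|^2+\tfrac12\|(0,PTz-Pz)\|^2\asymp|Tz-z|^2 \tag{15}$$

near $z_*$. Here $\asymp$ means that each side is at most a constant times the other. By the envelope formula, $h'(z_*)=(\lambda-\nu)\,\partial_zq$. In particular, $\partial_uh(z_*)=-\frac32v_*\ne0$.

Let $\Sigma=\{\operatorname{Im}\xi_1=0\}$. For $z\in\Sigma$ near $z_*$, write $Tz=R_{\varphi(z)}\bar Tz$ with $\bar Tz\in\Sigma$ and $\varphi(z)$ small. Then $|\bar Tz-z|=O(|Tz-z|)$.

Systems (13) and (14) remain nonsingular at $\varepsilon=0$, where they give $\bar T(\xi,u)=(\xi_1e_1/u,\,1)$. The derivative of this map at $(\sqrt2e_1,1)$ has the simple eigenvalue 1, and its other eigenvalues are zero. So for small $\varepsilon$, the derivative $J=\bar T'(z_*)$ has one simple eigenvalue near 1, and the others have modulus below $\frac12$. By (15), $h'(z_*)J=h'(z_*)$ on $\Sigma$. Hence the simple eigenvalue is exactly 1, and $h'(z_*)$ does not vanish on its eigenvector.

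We use the centre manifold theorem for maps [14, Section 2.8]. Suppose the derivative of a smooth map at a fixed point has a simple eigenvalue 1 and all other eigenvalues lie in the open unit disc. Then the map has a locally invariant $C^2$ curve tangent to the corresponding eigenvector.

Parametrize this curve $\gamma\subset\Sigma$ so that $h(\gamma(t))=t$, and put $\Delta(t)=|T\gamma(t)-\gamma(t)|$. By (15),

$$\bar T\gamma(t)=\gamma(t^+),\qquad t-t^+\asymp\Delta(t)^2. \tag{16}$$

**Lemma 1.** *$\Delta(t)>0$ for all small $t\ne0$.*

**Proof.** Let $z\in\Sigma$ be a fixed point of $T$ near $z_*$. By (13) and (14), $(\xi,\eta)$ is a nonzero vector in the kernel of

$$L(\lambda,\nu)=\begin{pmatrix}I&-M(\nu)\\-M(\lambda)^*&I\end{pmatrix}.$$

The off-diagonal entries of $L$ link the $2p$ variables in a single cycle,

$$\xi_1,\ \eta_2,\ \xi_3,\ \dots,\ \xi_p,\ \eta_p,\ \xi_{p-1},\ \dots,\ \xi_2,\ \eta_1.$$

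The permutations contributing to $\det L$ are thus products of disjoint transpositions along edges, together with the two orientations of the whole cycle. A transposition contributes $-M(\nu)_{jl}\overline{M(\lambda)_{jl}}$, which is real.

The edges of the cycle split into two perfect matchings. The products of the entries of $M(\mu)$ over these matchings are $\mu\,\omega(\mu)$ and $i\varepsilon\,\omega(\mu)$, where

$$\omega(\mu)=\big[\varepsilon^2(\mu-\tfrac12)(\mu-2)\big]^{(p-1)/2}.$$

Each orientation takes one matching from $M(\nu)$ and the other from $M(\lambda)^*$, and has sign $-1$. Hence

$$\operatorname{Im}\det L=\varepsilon(\nu-\lambda)\,\omega(\lambda)\,\omega(\nu).$$

Since $(\lambda,\nu)$ is near $(\frac12,2)$, we conclude that $\lambda=\frac12$ or $\nu=2$.

The polynomial $\operatorname{Re}\det L$ vanishes at $(\frac12,2)$ and reduces to $1-\lambda\nu$ at $\varepsilon=0$. For small $\varepsilon$, both of its partial derivatives are therefore nonzero near $(\frac12,2)$. It follows that $\lambda=\frac12$ and $\nu=2$.

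The minor of $L$ obtained by deleting the first row and column equals 1 at $\varepsilon=0$. So the kernel is one-dimensional, and $(\xi,\eta)=\xi_1(e_1,\frac12e_1)$. The remaining equations in (13) and (14) give $z=z_*$. ∎

**Lemma 2.** *$\Delta(t)=O(|t|^{p-1})$.*

**Proof.** Replace the entry $M_{pp}$ by zero. Then $L$ is real. Its determinant still vanishes at $(\frac12,2)$ with nonzero partial derivatives, so it vanishes along an analytic curve $\lambda=\frac12+\sigma$, $\nu=\nu(\sigma)$.

Along this curve the same minor is nonzero, so the kernel has a real analytic generator $(\xi,\eta)$. Determine $u,v$ from the two scalar linear equations in (13) and (14), and scale $(\xi,\eta)$ so that $q=0$. We obtain an analytic curve $\tilde z(\sigma)\in\Sigma$ of solutions of the modified equations, with $\tilde z(0)=z_*$.

With $\xi_{p+1}=\eta_{p+1}=0$, for $2\le j\le p$ these equations read

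$$\xi_j=\varepsilon(\nu-\tfrac12)\eta_{j+1}+\varepsilon(\nu-2)\eta_{j-1},\qquad\eta_j=\varepsilon(\lambda-2)\xi_{j+1}+\varepsilon(\lambda-\tfrac12)\xi_{j-1}.$$

Put $m_j=\max_{l\ge j}\max(|\xi_l|,|\eta_l|)$. Then $m_j\le2\varepsilon m_j+O(|\sigma|)\,m_{j-1}$, and so $m_p=O(|\sigma|^{p-1})$.

The curve therefore satisfies the original systems (13) and (14) up to an error $O(|\sigma|^{p-1})$. These systems are nonsingular, so

$$T\tilde z(\sigma)-\tilde z(\sigma)=O(|\sigma|^{p-1}),$$

and the true multiplier $\lambda$ at $\tilde z(\sigma)$ is $\frac12+\sigma+O(\sigma^2)$. Thus $\tilde z'(0)$ is nonzero and is fixed by $J$. We may reparametrize the curve as $\tilde\gamma(t)$, with $h(\tilde\gamma(t))=t$.

The map $z\mapsto(\bar Tz-z,\,h(z))$ on $\Sigma$ has an injective derivative at $z_*$, so it is bi-Lipschitz near $z_*$. Comparing its values at $\gamma(t)$ and $\tilde\gamma(t)$, and using (16), we get

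$$|\gamma(t)-\tilde\gamma(t)|=O(\Delta(t)^2+|t|^{p-1}).$$

Since $T$ is Lipschitz, $\Delta(t)=O(\Delta(t)^2+|t|^{p-1})$. As $\Delta(t)\to0$, the lemma follows. ∎

### 5.3 Proof of Theorem 5

Take a small $t_0>0$ and set $t_{k+1}=t_k^+$. By (16) and the two lemmas, $0<t_{k+1}<t_k$. The limit of $t_k$ is a zero of $\Delta$, so $t_k\to0$. Lemma 2 and (16) give

$$\Delta(t_k)^{2-1/(p-1)}\ge\text{const}\,\Big(1-\frac{t_{k+1}}{t_k}\Big).$$

The right sides have infinite sum, because $\prod t_{k+1}/t_k=0$. Start RCAM at $(\gamma(t_0),0)$. Then $\|x^{2k+2}-x^{2k}\|\asymp\Delta(t_k)$, which proves the divergence claimed in the theorem. In particular, $\sum\Delta(t_k)=\infty$.

Write $\varphi(t)=\varphi(\gamma(t))$. From $T\gamma(t)=R_{\varphi(t)}\gamma(t^+)$ and (16) we get $\Delta(t)=O(|\varphi(t)|+\Delta(t)^2)$. Hence $|\varphi(t)|\ge\text{const}\,\Delta(t)>0$ on $(0,t_0]$, and by continuity $\varphi$ has constant sign there.

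The angles $\Phi_k=\sum_{j<k}\varphi(t_j)$ are therefore monotone and unbounded, and their increments tend to zero. Every angle is a limit point of $\Phi_k$ modulo $2\pi$. Finally,

$$x^{2k}=(R_{\Phi_k}\gamma(t_k),\,0),\qquad x^{2k+1}=(0,\,R_{\Phi_k}P\gamma(t_k)),\qquad\gamma(t_k)\to z_*.$$

Each of the two subsequences thus accumulates on a whole circle. ∎

## 6 System of inequalities

For constraints $Ax\le b$, the aggregate used in [2] is $\langle[Ax^k-b]_+,Ax-b\rangle\le0$. This relation between $x^k$ and $x$ is not symmetric, and the conclusions above fail.

**Assertion.** *Let $m\ge2$.*

*(a) There is a feasible linear program in one variable on which RCAM with $\tau_k\equiv1$ has a trajectory of least period $m+1$.*

*(b) There is a consistent system $Ax\le b$ on $X=[-3,3]^3$, with $|A|\le2$, for which RCAM with $f\equiv0$ has a trajectory with $|[Ax^{m+1}-b]_+|=1$.*

**Proof.** Consider the inequalities $\beta_j(t-j/m)\le0$, $j=0,\dots,m-1$, where $\beta_j>0$ and $\sum\beta_j^2\le1$. At a point $t>0$ their aggregate is $t'\le\psi(t)$, where $\psi(t)$ is the mean of the numbers $j/m$ with weights $\beta_j^2[t-j/m]_+$.

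Let $I_j=[(j-\frac12)/m,\ j/m]$. Then $\psi=0$ on $I_1$. If the ratios $\beta_j/\beta_{j-1}$ are large, $\psi$ maps $I_j$ into the interior of $I_{j-1}$ for $2\le j\le m$.

For (a), take $X=[0,1]$ and $f(t)=-t$. The trajectory goes from $0$ to $1\in I_m$, visits $I_{m-1},\dots,I_1$, and returns to $0$.

For (b), add variables $u,v$ and the inequalities $\varepsilon v\le0$ and $u-v\le0$. Start at $(t,u,v)=(1,1,2)$, and write $x^k=(t_k,u_k,v_k)$. As $\varepsilon\to0$, the iterate $x^k$ tends to $(\psi^k(1),1,2)$ for each $k\le m$, where $\psi^k$ is the $k$-fold composition. For small $\varepsilon$ the last inequality holds at these iterates, so $u_k=1$. Moreover $0<t_{m-1}<1/m$.

The point $x^m$ lies on the boundary of the aggregate constraint, so

$$\beta_0^2t_{m-1}t_m+\varepsilon^2v_{m-1}v_m=0.$$

Hence $t_m<0$, and only $\varepsilon v\le0$ is violated at $x^m$. Therefore $x^{m+1}=(t_m,1,0)$, and the residual there equals 1. ∎

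Slack variables restore the bound. Write the system as $Ax+\sigma=b$, with $\sigma$ in a sufficiently large nonnegative box, and start from $\sigma^0=[b-Ax^0]_+$. The new matrix has norm $(1+|A|^2)^{1/2}$, and the initial distance to a solution is at most $(1+|A|^2)^{1/2}d$. For $f\equiv0$ and any consistent system, Theorem 2 then gives

$$|[Ax^k-b]_+|\le\frac{(1+|A|^2)\,d}{\sqrt{ek}},\qquad k\ge1.$$

## 7 Conclusions

For equations, RCAM is a descent method on pairs of iterates. This forces the two-step differences to be square summable. It also yields last-iterate estimates without error bounds and, for linear programs with a small fixed parameter, exact dual solutions in the limit. For inequalities, adding slack variables provides a last-iterate guarantee that the original formulation lacks.

Square summability cannot be improved to any smaller exponent, and the trajectory need not settle on a single two-cycle, even for linear programs. The examples showing this use a rotational symmetry of the iteration near its limit set. Whether the even and odd iterates converge for generic data remains open.
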